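# Girth Determines the Optimal Convergence Rate of Graphon Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how fast graphs obtained by graphon pooling can converge to their graphon. Convergence means that the homomorphism density of every fixed graph $F$ converges. For pooling by integration onto $N$ nodes, the known error guarantee is of order $(\log N)^{-1/2}$. We prove that the optimal worst-case error is of order $(\log N)^{-(g-2)/2}$, where $g$ is the girth of $F$. The lower bound holds for every labeling and every partition, and up to a power of $\log\log N$ it holds for one graphon at all sizes. The upper bound is achieved on the regular grid by one labeling, which serves all $F$ and all $N$. Equivalently, preserving the density of $F$ within $\epsilon$ takes $2^{\Theta(\epsilon^{-2/(g-2)})}$ nodes in the worst case. For every $F$ with a cycle, integration can therefore need exponentially more nodes than random sampling.

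## I. Introduction

Pooling replaces a large domain with a small one, and it is useful to the extent that the small domain keeps the structure of the large one. For time signals that structure is frequency content, and the sampling theorem says how many samples preserve it. For a dense graph, structure is described by the densities of small patterns, or motifs. The densities of cycles are the spectral moments of the shift operator, and the densities of all motifs determine the graph limit [3].

Parada-Mayorga, Wang and Ribeiro [1], continuing [2], pool a graph by discretizing its graphon. Their methods **M1** and **M2** integrate the graphon over a regular and an irregular grid, respectively, and **M3** samples it at random points. Their approach rests on the pooled graphs forming a convergent sequence. For integration they quantify this by an error of order $(\log N)^{-1/2}$ in a norm equivalent to the cut norm [1, Theorem 2]. This estimate comes from the weak regularity lemma [4], and the counting lemma [5] transfers it to every motif density.

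Conlon and Fox [6] showed that the cut norm estimate is optimal. This does not settle the rate for the densities, since a large error in cut norm need not be visible to a given motif. In this paper we find that rate. Our first contribution limits every method based on integration.

**(C1)** For every motif of finite girth $g$, we construct graphons on which every partition into $N$ cells makes an error of order at least $(\log N)^{-(g-2)/2}$ (Theorem 1).

For motifs containing a triangle, the known guarantee is therefore sharp. For all other motifs it can be improved, and (C1) gives the exact extent of the improvement.

**(C2)** We show that every graphon has a labeling under which **M1** achieves this rate for all motifs and all sizes at once (Theorem 2).

**(C3)** We deduce that pooling by integration has exponential worst-case cost exactly when the motif contains a cycle, although sampling has polynomial cost for every motif (Corollary 1, Proposition 1 and Section III-C).

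Section II fixes notation and recalls the pooling methods. Section III states the results and compares them with earlier work, and Section IV discusses what remains open. The appendices contain the background results and all proofs.

## II. Graphons, Homomorphism Densities, and Pooling

### A. Graphons and motifs

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. A graph $G$ with $n$ nodes induces a graphon $W_G$ by placing its adjacency matrix on the regular $n\times n$ grid. A *relabeling* of $W$ is a graphon $W(\theta(x),\theta(y))$, where $\theta$ is invertible and measure preserving. Null sets are ignored throughout.

Write $w_x=W(x,\cdot)$. The shift operator on $L^2[0,1]$ is $(Tf)(x)=\langle w_x,f\rangle$. Since $\|w_x\|_2\le1$, its Hilbert–Schmidt norm is at most one, and $\|Tf\|_\infty\le\|f\|_2$.

A *motif* is a finite simple graph $F$, and $e_F$ is its number of edges. Its *girth* is the length of its shortest cycle. Its density is

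$$t(F,W)=\int\prod_{uv\in E(F)}W(x_u,x_v)\prod_{v\in V(F)}dx_v ,$$

which does not depend on the labeling. Logarithms are in base two. The symbols $c_F$ and $C_F$ denote positive constants that depend only on $F$ and may change from line to line.

### B. Pooling by integration

Let $\mathcal P$ be a finite partition of $[0,1]$ into measurable cells. Let $P$ be the operator that averages a signal over each cell, and let $Q=I-P$. The pooled graphon $W_{\mathcal P}$ is the kernel of $PTP$. It represents a graph with one node per cell, whose node weights are the measures of the cells and whose edge weights are averages of $W$.

Method **M1** uses $N$ equal intervals, and **M2** uses the intervals cut out by $N-1$ independent uniform points. As in the proof of [1, Theorem 2], we identify the output of **M2** with $W_{\mathcal P}$, so its nodes are weighted by their lengths. The best error over all grids and labelings is at least

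$$\mathsf E_N(F,W)=\inf_{|\mathcal P|\le N}\,\bigl|t(F,W)-t(F,W_{\mathcal P})\bigr| .$$

**Remark 1.** A uniform rate for **M1**, including the one in [1, Theorem 2], requires a suitable labeling. Take $\varphi(x)=\operatorname{sign}\sin(2\pi Nx)$ and $W(x,y)=\frac12(1+\varphi(x)\varphi(y))$. On $N$ nodes, **M1** returns the constant $1/2$, in which $F$ has density $2^{-e_F}$. However, $t(F,W)\ge2^{1-e_F}$ whenever $F$ has a cycle.

## III. Convergence Rates of Graphon Pooling

### A. A lower bound for every partition

We begin with examples on which no choice of cells does well.

**Theorem 1.** *Let $F$ be a motif of girth $g<\infty$.*

*(a) For every $N\ge2$ there is a graphon $W$ such that every partition with at most $N$ cells satisfies*

$$t(F,W)-t(F,W_{\mathcal P})\ge c_F(\log N)^{-(g-2)/2}.$$

*(b) There is a graphon $W$ such that, for every $N\ge4$, every partition with at most $N$ cells satisfies*

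$$t(F,W)-t(F,W_{\mathcal P})\ge c_F(\log N)^{-(g-2)/2}(\log\log N)^{-6g}.$$

*Proof.* See Appendix B-A.

The main difficulty is the sign of the error. Averaging can raise a density as well as lower it, so a poor partition might give the right value by cancellation. We build $W$ so that every partition lowers the density of $F$. The loss comes from blocks with about $d$ eigenvalues of size $d^{-1/2}$, whose eigenfunctions cannot be resolved by $2^d$ cells. A shortest cycle of $F$ then loses an amount of order $d\cdot d^{-g/2}$.

**Remark 2.** Theorem 1 also covers soft assignments, such as a normalized form of those in [16]. These are functions $p_1,\dots,p_N\ge0$ summing to one, with node weights $\int p_i$ and edge weights $\langle p_i,Tp_j\rangle/(\int p_i\int p_j)$. A soft assignment corresponds to an ordinary partition of $[0,1]\times[0,1]$, with a graphon that ignores the second coordinate. The proof applies on that space without change.

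### B. One labeling attains the bound

The next result shows that the regular grid is optimal once the nodes are suitably ordered.

**Theorem 2.** *Every graphon $W$ has a relabeling $W'$ with the following property. For every motif $F$ of girth $g<\infty$ and every partition $\mathcal I$ into intervals of length at most $\rho\le1/2$,*

$$|t(F,W)-t(F,W'_{\mathcal I})|\le C_F\bigl(\log(1/\rho)\bigr)^{-(g-2)/2}.$$

*Proof.* See Appendix B-C.

For **M1** we take $\rho=1/N$. For **M2** we can take $\rho=N^{-1/2}$, except with probability at most $N(1-N^{-1/2})^{N-1}$. The labeling does not depend on $N$, so it can be shared by all layers of a graph neural network. Together, the two theorems give

$$\sup_W\mathsf E_N(F,W)=\Theta_F\bigl((\log N)^{-(g-2)/2}\bigr).$$

The gain over the counting lemma arises because $F$ looks like a tree up to depth about $g/2$. Integrating along that tree alternates pointwise products with applications of $T$. Each application of $T$ improves the approximation error by a factor $(\log N)^{-1/2}$, and the products preserve this gain.

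The same answer holds for finite graphs, without splitting any node between cells.

**Corollary 1.** *Let $F$ have girth $g<\infty$. Let $N_F(\epsilon)$ be the least $N$ such that every finite simple graph $G$ has a vertex partition $\mathcal P$ into at most $N$ parts with $|t(F,W_G)-t(F,(W_G)_{\mathcal P})|\le\epsilon$. Then, as $\epsilon\to0$,*

$$\log N_F(\epsilon)=\Theta_F\bigl(\epsilon^{-2/(g-2)}\bigr).$$

*Proof.* See Appendix B-D.

| Motif | Girth | Optimal error | Order of $\log N_F(\epsilon)$ |
|---|---|---|---|
| Triangle, larger cliques | 3 | $(\log N)^{-1/2}$ | $\epsilon^{-2}$ |
| $C_4$, $K_{3,3}$, cube | 4 | $(\log N)^{-1}$ | $\epsilon^{-1}$ |
| $C_5$, Petersen graph | 5 | $(\log N)^{-3/2}$ | $\epsilon^{-2/3}$ |
| $C_6$, Heawood graph | 6 | $(\log N)^{-2}$ | $\epsilon^{-1/2}$ |

Two further statements show that some loss is unavoidable in Theorem 1(b), and that cycles are the only source of logarithmic rates.

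**Proposition 1.** *Let $W$ be a graphon.*

*(a) If $F$ has girth $g<\infty$, then $\mathsf E_N(F,W)=o\bigl((\log N)^{-(g-2)/2}\bigr)$.*

*(b) If $F$ is a forest with at least one edge, then $\mathsf E_N(F,W)\le C_FN^{-1/e_F}$.*

*Proof.* See Appendix B-E.

### C. Integration compared with sampling

Method **M3** returns the weighted graph $G_N$ with entries $W(x_i,x_j)$ at $N$ independent uniform points. It is standard that $t(F,W_{G_N})$ estimates $t(F,W)$ with bias and variance $O_F(1/N)$ [5]. Thus $O_F(\epsilon^{-2})$ sampled nodes give expected error at most $\epsilon$ under any labeling.

On the graphon of Theorem 1(b), integration needs $2^{\epsilon^{-2/(g-2)+o(1)}}$ nodes under the best labeling. The experiments in [1] favor **M1** over **M3** on several learning tasks. For worst-case convergence of densities, that ranking is reversed by an exponential margin.

### D. Related work

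The closest earlier results concern weak regular partitions. Frieze and Kannan [4] obtain cut norm error $\epsilon$ with $2^{O(\epsilon^{-2})}$ parts, which already gives the upper bound of Corollary 1 for $g=3$. Lovász and Szegedy [7] proved that $2^{\Omega(1/\epsilon)}$ parts can be necessary, and Conlon and Fox [6, Theorem 1.4] improved this to $2^{\Omega(\epsilon^{-2})}$. Cooper, Kaiser, Král' and Noel [8] gave nearly matching bounds for a single finitely forcible graphon. By the counting lemma, the triangle case of Theorem 1(a) implies the Conlon–Fox bound. It shows that preserving a single number already forces that many parts. We know of no earlier determination of the rate for a fixed motif with a cycle.

Convergence of densities along partitions is studied qualitatively in [9]. Motifs whose density never increases under averaging are studied in [10], whereas we need one graphon with this monotonicity for an arbitrary given motif. Exponential lower bounds for approximate homomorphisms appear in [11], [12]. There the target graph must exclude a pattern, which is a different requirement.

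Several of our tools have precedents. Expanding a density around a constant graphon, with shortest cycles as the leading terms, comes from work on the local Sidorenko problem [13], [14]. Partitioning by rounded eigenfunctions is the basis of spectral proofs of regularity, such as [15]. High-dimensional geometric examples appear in [7]. We also use the classical devices of Lindeberg replacement, randomized rounding and volume comparison.

## IV. Discussion and Conclusions

We determined the optimal worst-case order of convergence of pooling by integration for every motif with a cycle. The exponent $1/2$ inherited from the cut norm can be raised to $(g-2)/2$ and no further. After relabeling, **M1** attains this order, and irregular, adaptive or soft cells can improve only the constant.

These are worst-case results, and smooth graphons converge much faster. We have not optimized the dependence on $F$ or the power of $\log\log N$, and we have not addressed the cost of computing the labeling. The rate for signed combinations of densities also remains open, since errors from different motifs may cancel.

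## Appendix A: Background Material

**1) Schatten classes.** Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of a compact operator. Put $\|A\|_{\mathsf S_p}=(\sum_i s_i(A)^p)^{1/p}$, and let $\|\cdot\|_{\mathsf S_\infty}$ be the operator norm. Then $s_i(A)\le i^{-1/p}\|A\|_{\mathsf S_p}$, and $\|\cdot\|_{\mathsf S_p}$ is multiplicative under tensor products. For $0<p,q\le\infty$ and $1/r=1/p+1/q$, Hölder's inequality $\|AB\|_{\mathsf S_r}\le\|A\|_{\mathsf S_p}\|B\|_{\mathsf S_q}$ holds [17].

**2) Purification [18].** Let $\psi_j$ be finitely many integrable functions on $[0,1]$. Let $p_\omega\ge0$ be finitely many measurable functions summing to one. Then there is a measurable partition $(\Omega_\omega)$ with $\int_{\Omega_\omega}\psi_j=\int p_\omega\psi_j$ for all $j$ and $\omega$.

**3) Volumes.** The Euclidean unit ball in $\mathbb R^d$ has volume at most $(2\pi\mathrm e/d)^{d/2}$. Vaaler's theorem [19] states that every $d$-dimensional linear subspace meets $[-1,1]^n$ in a set of $d$-dimensional volume at least $2^d$.

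**4) The cut norm [3].** Put $\|U\|_\square=\sup_{A,B}|\int_{A\times B}U|$. For graphons, the counting lemma gives

$$|t(F,W)-t(F,W')|\le e_F\|W-W'\|_\square\le e_F\|W-W'\|_1.$$

Averaging over a partition does not increase the cut norm. Graphons induced by simple graphs are dense in this norm.

## Appendix B: Proofs

### A. Proof of Theorem 1

We first construct the blocks. Three distributions are used so that odd cycles are covered as well as even ones.

**Lemma 1.** *Let $d\ge2$ be a power of two. There are bounded random vectors $Z_1,Z_2,Z_3$ in $\mathbb R^d$, each with mean zero and identity covariance, such that:*

*(i) $|\langle z,z'\rangle|\le17\sqrt d$ whenever $z$ and $z'$ lie in the supports of $Z_i$ and $Z_j$ with $i\ne j$;*

*(ii) $\mathbb E\operatorname{dist}(Z_3,Y)^2\ge d/288$ for every set $Y$ of at most $2^d$ points.*

*Proof.* Index the coordinates by binary vectors, and let $\Phi_{pq}=(-1)^{p\cdot q}/\sqrt d$ be the orthogonal Walsh–Hadamard matrix. Let $X$ be uniform on

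$$\mathcal K=\{x:\|x\|_\infty\le1,\ \|\Phi x\|_\infty\le1\}.$$

The map $x\mapsto(x,\Phi x)$ multiplies lengths by $\sqrt2$ and sends $\mathcal K$ onto a section of $[-1,1]^{2d}$. Vaaler's theorem gives $\operatorname{vol}\mathcal K\ge2^{d/2}$. Any ball of radius $\sqrt d/12$ therefore has probability at most $(\sqrt{\pi\mathrm e}/12)^d\le4^{-d}$. A union of $2^d$ such balls has probability at most $1/2$, so

$$\mathbb E\operatorname{dist}(X,Y)^2\ge d/288\qquad\text{whenever }|Y|\le2^d. \tag{1}$$

The matrix $\Phi$ exchanges the sign changes $x_p\mapsto(-1)^{p\cdot q}x_p$ with the shifts $x_p\mapsto x_{p+q}$, so both preserve $\mathcal K$. The sign changes force the covariance of $X$ to be diagonal, and the shifts force it to equal $\sigma^2I$. Clearly $\sigma\le1$, and (1) with $Y=\{0\}$ gives $\sigma\ge1/17$.

Take $Z_1$ uniform on the vectors $\pm\sqrt d\,e_p$, and set $Z_2=\Phi Z_1$ and $Z_3=X/\sigma$. The inner products in (i) have absolute value at most $\sqrt d/\sigma$, and (ii) follows from (1). ∎

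**Step 1: The graphon.** Fix an integer $n_0\ge0$ and a number $0<\tau\le1/4$, which will be chosen small in terms of $F$ only. For $m\ge1$ put

$$d_m=2^{n_0+m},\qquad \mu_m=\frac{2}{\pi^2m^2},\qquad a_m=\tau m^{-4}.$$

Split $[0,1]$ into intervals $A_{m,i}$ of length $\mu_m$, for $m\ge1$ and $i\in\{1,2,3\}$. We call them *classes*, with *level* $m$ and *color* $i$. On $A_{m,i}$ choose a measurable map $z$ whose law is that of $Z_i$ in dimension $d_m$.

For vectors in $\mathbb R^d$ write $\gamma(z,z')=\langle z,z'\rangle/(17\sqrt d)$. Define

$$U(x,y)=a_m\gamma(z(x),z(y))\qquad\text{for }x\in A_{m,i},\ y\in A_{m,j},\ i\ne j,$$

and $U=0$ elsewhere. Let $b=1/(3m+i)$ on $A_{m,i}$, and set

$$W(x,y)=\tfrac12+b(x)b(y)+U(x,y).$$

Since $|U|\le\tau$ and $0\le b\le1/4$, this is a graphon. We have $\int b\ge1/20$. The value of $b$ on $A_{m,i}$ differs from each of its other values by at least $1/(42m^2)$.

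**Step 2: Cells that mix classes do not help.** Let $\mathcal P$ be any finite partition. Let $\mathcal R$ be its countable common refinement with the classes, and let $R$ be the corresponding averaging operator. We claim that, for small $\tau$,

$$t(F,W_{\mathcal P})\le t(F,W_{\mathcal R}). \tag{2}$$

We compare both sides with the graphon $W^\circ=\frac12+b\otimes b+U_{\mathcal P}$. Expanding according to the set $S$ of edges that carry the rank-one term, we find that $t(F,W^\circ)-t(F,W_{\mathcal P})$ equals

$$\sum_{S\subseteq E(F)}\int\prod_{uv\in E(F)\setminus S}\bigl(\tfrac12+U_{\mathcal P}(x_u,x_v)\bigr)\Bigl[\prod_vP(b^{\deg_Sv})(x_v)-\prod_v(Pb)^{\deg_Sv}(x_v)\Bigr].$$

Every bracket is nonnegative by Jensen's inequality. Keeping one term in which $S$ consists of two adjacent edges gives

$$t(F,W^\circ)-t(F,W_{\mathcal P})\ge4^{-e_F}\,20^{-2}\,\|Qb\|_2^2. \tag{3}$$

For a class $A$ and a cell $\Omega$ of $\mathcal P$, put $p_{A,\Omega}=|A\cap\Omega|/|\Omega|$ and $q_A=\sum_\Omega|\Omega|\,p_{A,\Omega}(1-p_{A,\Omega})$. The variance formula gives

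$$\|Qb\|_2^2=\frac12\sum_\Omega|\Omega|\sum_{A\ne A'}p_{A,\Omega}\,p_{A',\Omega}(b_A-b_{A'})^2\ge\frac1{2\cdot42^2}\sum_{m,i}m^{-4}q_{A_{m,i}}.$$

Suppose $f$ is supported on $A$ and $|f|\le1$. On each cell $\Omega$ we have $Rf=\lambda\mathbf 1_A$ and $Pf=\lambda p_{A,\Omega}$ for some $|\lambda|\le1$. Hence $\|(R-P)f\|_1\le2q_A$.

Apply this to the restriction of $U(\cdot,y)$ to each class, and change the averaging one variable at a time. Since $P$ and $R$ are contractions on $L^1$,

$$\|W_{\mathcal R}-W^\circ\|_1=\|U_{\mathcal R}-U_{\mathcal P}\|_1\le4\sum_{m,i}a_mq_{A_{m,i}}\le8\cdot42^2\,\tau\|Qb\|_2^2 .$$

For small $\tau$, this bound, the counting lemma and (3) prove (2).

**Step 3: Expansion of the remaining error.** Write $\bar z=Rz$. By bilinearity, $U_{\mathcal R}$ is obtained from $U$ by replacing $z$ with $\bar z$. For a uniform point of $A_{m,i}$, put

$$\Sigma_{m,i}=\mathbb E\,\bar z\bar z^{\mathsf T},\qquad \nu_{m,i}=\mathbb E\|z-\bar z\|^2=d_m-\operatorname{tr}\Sigma_{m,i}.$$

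Then $0\preceq\Sigma_{m,i}\preceq I$. Define the finite quantity

$$L=\sum_m(a_m\mu_m)^g\,d_m^{-g/2}\max_i\nu_{m,i}.$$

We expand both densities according to the set $H$ of edges that carry $U$ or $U_{\mathcal R}$. The empty set contributes equally to both. We regard a nonempty $H$ as a graph without isolated vertices, and split its integral according to the classes $\chi(v)=(m_v,i_v)$ of its vertices. An assignment $\chi$ contributes only if adjacent vertices have the same level and different colors. Summing over those assignments,

$$t(F,W)-t(F,W_{\mathcal R})=\sum_{H,\chi}\kappa_{H,\chi}\Bigl(\prod_{v\in V(H)}\mu_{m_v}\Bigr)\Bigl(\prod_{uv\in H}a_{m_v}\Bigr)D_{H,\chi}. \tag{4}$$

The factor $\kappa_{H,\chi}\in[2^{-e_F},1]$ comes from the kernel $\frac12+b\otimes b$, which is constant on products of classes. The last factor is

$$D_{H,\chi}=\mathbb E\prod_{uv\in H}\gamma(z_u,z_v)-\mathbb E\prod_{uv\in H}\gamma(\bar z_u,\bar z_v),$$

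where $z_v=z(x_v)$ and $\bar z_v=\bar z(x_v)$, with the $x_v$ independent and uniform on their classes. There are three cases.

*Case 1: $H$ has a vertex of degree one.* Both expectations vanish, because $z_v$ and $\bar z_v$ have mean zero.

*Case 2: $H$ is a cycle $v_1\cdots v_g$.* If its level is $m$, then

$$D_{H,\chi}=(17\sqrt{d_m})^{-g}\bigl(d_m-\operatorname{tr}(\Sigma_{\chi(v_1)}\cdots\Sigma_{\chi(v_g)})\bigr)\ge(17\sqrt{d_m})^{-g}\max_j\nu_{\chi(v_j)}.$$

Here we used $|\operatorname{tr}(\Sigma M)|\le\|M\|\operatorname{tr}\Sigma$ for $\Sigma\succeq0$. A cycle has a proper coloring with colors from $\{1,2,3\}$ that uses any prescribed color. Each $g$-cycle therefore contributes at least $2^{-e_F}17^{-g}L$ to (4).

*Case 3: $H$ is any other graph of minimum degree at least two.* We show that

$$|D_{H,\chi}|\le4^{e_F}\sum_{v\in V(H)}d_{m_v}^{-g/2}\,\nu_{\chi(v)}. \tag{5}$$

Replace $z_v$ with $\bar z_v$ one vertex at a time. At the step for $v$, the other vertices carry independent vectors $y_u\in\{z_u,\bar z_u\}$ with $\mathbb E\,y_uy_u^{\mathsf T}\preceq I$. Put $d=d_{m_v}$, write $z_v=\bar z_v+\xi$, and expand the factors at $v$.

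The term without $\xi$ cancels. Terms with exactly one $\xi$ have mean zero, since $\mathbb E[\xi\mid\bar z_v]=0$. Each of the at most $2^{e_F}$ remaining terms contains $\gamma(\xi,y_{u_0})\gamma(\xi,y_{u'})$ for two distinct neighbors $u_0,u'$ of $v$. By Lemma 1(i) and convexity, factors containing $\xi$ are bounded by two and all other factors by one.

Extend $v,u_0$ to a non-backtracking walk $v,u_0,\dots,u_{g-2}$ in $H$. There are no cycles shorter than $g$. Hence these vertices are distinct, $u_0,\dots,u_{g-2}$ induce a path, and none of $u_1,\dots,u_{g-3}$ is adjacent to $v$. Conditional on all variables outside this induced path, including $x_v$, the expectation of the term is

$$(17\sqrt d)^{-(g-1)}\,\xi^{\mathsf T}M_0\cdots M_{g-3}\,\mathbb E[\psi\,y_{u_{g-2}}],\qquad M_j=\mathbb E[\psi_j\,y_{u_j}y_{u_j}^{\mathsf T}].$$

Here $\psi_j$ is the product over edges at $u_j$ that are not in the walk, so $|\psi_j|\le1$ and $\|M_j\|\le1$. The function $\psi$ collects all remaining factors, so $|\psi|\le2^{e_F}|\gamma(\xi,y_{u'})|$. This holds whether or not $u'=u_{g-2}$.

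By Cauchy–Schwarz, $\|\mathbb E[\psi y_{u_{g-2}}]\|\le(\mathbb E\psi^2)^{1/2}$ under the same conditioning. Also, $\mathbb E[\psi^2\mid x_v]\le4^{e_F}\|\xi\|^2/d$. By Jensen's inequality, the full expectation of the term is at most $2^{e_F}d^{-g/2}\,\mathbb E\|\xi\|^2$ in absolute value. This proves (5).

In this case $H$ has at least $g+1$ edges, and each component has at least $g$ vertices and $g$ edges. Insert (5) into (4) and fix $v$. If the component of $v$ has level $m$ and $h$ edges, its weight is at most $(a_m\mu_m)^g\tau^{h-g}$. The weight of another component with $h'$ edges, summed over its level, is at most $\tau^{h'}$. There are at most $3^{|V(F)|}$ colorings. The total contribution of $H$ is thus at most $C_F\tau L$ in absolute value, with $C_F$ independent of $\tau$ and $n_0$.

**Step 4: Conclusion.** Since $F$ contains a $g$-cycle, we can fix $\tau$ so small that (2) holds and (4) is at least $c_FL$. If $|\mathcal P|\le2^{d_m}$, then $\bar z$ takes at most $2^{d_m}$ values on $A_{m,3}$. Lemma 1(ii) gives $\nu_{m,3}\ge d_m/288$, and hence

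$$t(F,W)-t(F,W_{\mathcal P})\ge c_F\,m^{-6g}\,d_m^{-(g-2)/2}.$$

For (a), take $m=1$ and choose $n_0$ so that $\log N\le d_1\le2\log N$. For (b), take $n_0=0$ and $m=\lceil\log\log N\rceil$. ∎

### B. Approximation of iterated products and shifts

Fix a graphon $W$ and an integer $\Delta\ge1$. Define

$$\mathcal E_1=\{Tf:\|f\|_2\le1\},\qquad \mathcal E_{k+1}=\{T(f_1\cdots f_r):0\le r\le\Delta,\ f_i\in\mathcal E_k\},$$

where an empty product is one. All these signals are bounded by one. Thus $\mathcal E_2\subseteq\mathcal E_1$, and by induction the sets decrease.

**Lemma 2.** *For each $k\ge1$ there is an operator $B_k$ from $L^2[0,1]$ to a Hilbert space such that*

$$\mathcal E_k\subseteq\{TB_k^*v:\|v\|\le1\},\qquad \|B_k\|_{\mathsf S_{2/(k-1)}}\le K,$$

*where $K$ depends only on $k$ and $\Delta$.*

*Proof.* Take $B_1=I$. Given $B_k$, define

$$J_r\psi=\int\psi(y)\,w_y^{\otimes r}\,dy,\qquad\text{so that}\qquad\|J_r\|_{\mathsf S_2}^2=\int\|w_y\|_2^{2r}dy\le1.$$

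If $f_i=TB_k^*v_i$, then $f_i(y)=\langle B_kw_y,v_i\rangle$, and therefore

$$T(f_1\cdots f_r)(x)=\langle B_k^{\otimes r}J_rw_x,\ v_1\otimes\cdots\otimes v_r\rangle .$$

We may thus take $B_{k+1}\psi=(B_k^{\otimes r}J_r\psi)_{r=0}^{\Delta}$. This is the product of $\bigoplus_rB_k^{\otimes r}$ with an operator of Hilbert–Schmidt norm at most $\sqrt{\Delta+1}$. Hölder's inequality bounds it in $\mathsf S_{2/k}$. ∎

**Lemma 3.** *For integers $k,d\ge1$ and $0<\eta\le1$, there is a partition with at most $(7\mathrm e^{k/2}/\eta)^d$ cells such that every $f\in\mathcal E_k$ satisfies*

$$\|Qf\|_2\le\eta Kd^{-k/2}+s_{d+1}(B_kT)\le2Kd^{-k/2}.$$

*If $W=W_G$, it can be taken to be a vertex partition, with at most $d^2$ additional cells.*

*Proof.* Hölder's inequality gives $\|B_kT\|_{\mathsf S_{2/k}}\le K$, which implies the second inequality.

Choose an orthogonal projection $\Pi$ of rank $d$ with $\|(I-\Pi)B_kT\|\le s_{d+1}(B_kT)$, and put $y(x)=\Pi B_kw_x$. For $\|v\|\le1$, the signal $TB_k^*v$ is within $s_{d+1}(B_kT)$ of $\langle y(\cdot),\Pi v\rangle$ in $L^2$. In a basis of left singular vectors of $\Pi B_k$, the vector $y(x)$ lies in the ellipsoid

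$$\mathcal D=\Bigl\{y\in\mathbb R^d:\sum_ii^{k-1}y_i^2\le K^2\Bigr\}.$$

Put $\delta=\eta Kd^{-k/2}$. Round the coordinates of $y(x)$ independently and without bias to adjacent multiples of $\delta$. Let $p_\omega(x)$ be the probability of obtaining the lattice point $\omega$. Then

$$\sum_\omega p_\omega(x)(y(x)-\omega)(y(x)-\omega)^{\mathsf T}\preceq\delta^2I. \tag{6}$$

The ellipsoid $\mathcal D$ contains the ball of radius $\delta\sqrt d$. The cubes of side $\delta$ centered at the possible $\omega$ therefore lie in $\frac52\mathcal D$. Their interiors are disjoint, so their number is at most

$$(5/2)^dK^d(d!)^{-(k-1)/2}(2\pi\mathrm e/d)^{d/2}\delta^{-d}\le(7\mathrm e^{k/2}/\eta)^d .$$

Apply purification to the functions $1$, $y_i$ and $y_iy_j$, and let $\hat y=\omega$ on $\Omega_\omega$. By (6), $\int(y-\hat y)(y-\hat y)^{\mathsf T}\preceq\delta^2I$. Hence $\langle y,\Pi v\rangle$ is within $\delta$ of a signal that is constant on each cell. This proves the first assertion.

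Now let $W=W_G$, where $G$ has $n$ nodes. Then $y$ and the $p_\omega$ are constant on each node. Consider all probabilistic assignments of nodes to the possible $\omega$ that give the same integral of the left side of (6). They form a nonempty polytope defined by nonnegativity and at most $n+d^2$ equations. An extreme point has at most $n+d^2$ positive entries, so it splits at most $d^2$ nodes. Give each split node its own cell, with $\hat y=y$ there. This only decreases the error matrix. ∎

The next lemma replaces the usual counting lemma. The signals arising in the pooled graph depend on the partition itself, and the first part of the proof removes this circularity.

**Lemma 4.** *Let $F$ have girth $g<\infty$, and take $\Delta=|V(F)|$. Suppose that $\|Qf\|_2\le\epsilon^k$ for all $f\in\mathcal E_k$ and $1\le k\le g$. Then*

$$|t(F,W)-t(F,W_{\mathcal P})|\le C_F\,\epsilon^{g-2}.$$

*Proof.* We may assume $\epsilon\le1$. Let $\mathcal M_0$ be the set of signals bounded by one. Let $\mathcal M_{k+1}$ consist of all signals

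$$T(f_1\cdots f_r)\quad\text{and}\quad T\bigl((Pf_1)\cdots(Pf_r)\bigr),\qquad0\le r\le\Delta,\ f_i\in\mathcal M_k.$$

These are also bounded by one. We first prove that

$$\|Qf\|_2\le C_F\epsilon^k\qquad\text{for }f\in\mathcal M_k,\ 0\le k\le g. \tag{7}$$

The case $k=0$ is immediate. For $k\ge1$, let $\mathcal A_k$ be the absolutely convex hull of $\bigcup_{j=1}^k\epsilon^{k-j}\mathcal E_j$. By hypothesis, $\|Qf\|_2\le\epsilon^k$ on $\mathcal A_k$ for $k\le g$.

If $f_1,\dots,f_r\in\mathcal A_k$ and $r\le\Delta$, then $T(f_1\cdots f_r)\in\mathcal A_{k+1}$. This is clear for $r=0$. Otherwise, by multilinearity, we may take $f_i\in\epsilon^{k-j_i}\mathcal E_{j_i}$. With $j=\min_ij_i$, the signal then lies in $\lambda\mathcal E_{j+1}$ for some $0\le\lambda\le\epsilon^{k-j}$, as required.

We have $\mathcal M_1\subseteq\mathcal A_1$. Suppose $\mathcal M_k\subseteq c_k\mathcal A_k$, with $c_k\ge1$ and $k<g$. For $f_i\in\mathcal M_k$,

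$$\Bigl\|\prod_if_i-\prod_iPf_i\Bigr\|_2\le\sum_i\|Qf_i\|_2\le\Delta c_k\epsilon^k.$$

Thus $T$ maps this difference into $\Delta c_k\epsilon^k\mathcal E_1\subseteq\Delta c_k\mathcal A_{k+1}$. It follows that $\mathcal M_{k+1}\subseteq(c_k^\Delta+\Delta c_k)\mathcal A_{k+1}$, which proves (7).

We now pass from $W$ to $W_{\mathcal P}$ one vertex of $F$ at a time. For $S\subseteq V(F)$, put $P_u=P$ if $u\in S$ and $P_u=I$ otherwise. Let $t_S$ be the density in which each edge $uu'$ carries the kernel of $P_uTP_{u'}$. These kernels take values in $[0,1]$. We have $t_\emptyset=t(F,W)$ and $t_{V(F)}=t(F,W_{\mathcal P})$.

Let $v\notin S$ have neighbors $u_1,\dots,u_r$. By telescoping, $t_S-t_{S\cup\{v\}}$ is a sum of $r$ integrals. In the $i$-th integral, the edge $vu_j$ carries $PTP_{u_j}$ for $j<i$, $QTP_{u_j}$ for $j=i$, and $TP_{u_j}$ for $j>i$.

Fix $i$, and put $\alpha=\lceil g/2\rceil-1$ and $\beta=\lfloor g/2\rfloor-1$. Follow all non-backtracking walks from $v$, up to length $\alpha$ if they begin with $vu_i$ and up to length $\beta$ otherwise. They form a rooted tree of diameter at most $\alpha+\beta=g-2$. A repeated vertex or an additional edge would close a cycle shorter than $g$. The tree is therefore an induced subgraph of $F$.

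Fix the variables outside the tree. Edges entirely outside it give a factor in $[0,1]$. Edges leaving the tree become vertex weights in $[0,1]$, and they occur only where the depth limit is reached.

Integrate from the leaves toward $v$. A vertex $u\ne v$ at the depth limit, with weight $\psi$, passes the signal $TP_u\psi\in\mathcal M_1$ to its parent. Any other vertex $u\ne v$ receives signals $f_c$ from its children and passes

$$TP_u\prod_cP_uf_c=T\prod_cP_uf_c .$$

Hence $v$ receives $f_i\in\mathcal M_\alpha$ from $u_i$, and $f_j\in\mathcal M_\beta$ from each other neighbor. When $\beta=0$, the signal $f_j$ is the kernel of $TP_{u_j}$ with its second variable fixed. The remaining integral is

$$\int(Qf_i)\prod_{j<i}Pf_j\prod_{j>i}f_j .$$

It would vanish if every $f_j$ with $j>i$ were replaced by $Pf_j$. Its absolute value is consequently at most

$$\|Qf_i\|_2\sum_{j>i}\|Qf_j\|_2. \tag{8}$$

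By (7), this is at most $C_F\epsilon^{\alpha+\beta}$. Integrating the fixed variables and summing over $i$ and $v$ completes the proof. ∎

### C. Proof of Theorem 2

Fix one partition from Lemma 3, with $\eta=1$, for each triple $(k,\Delta,d)$. Let $\mathcal P_j$ be the common refinement of the dyadic intervals of length $2^{-j}$ and of all these partitions with $1\le k\le\Delta\le j$ and $d\in\{1,2,4,\dots,2^{j-\Delta}\}$. The $\mathcal P_j$ are nested, and

$$\log|\mathcal P_j|\le j+\sum_{\Delta\ge1}\Delta(3+\Delta)2^{j-\Delta+1}\le25\cdot2^j.$$

Assign to their cells intervals of the same measures, nested in the same way. In both systems the cells at stage $j$ have diameter at most $2^{-j}$, so both generate the measurable sets. The correspondence extends to an automorphism of the measure algebra of $[0,1]$. Such an automorphism is induced by an invertible measure preserving map. After relabeling by this map, we may assume that every $\mathcal P_j$ consists of intervals. The relabeling depends on neither $F$ nor $\rho$.

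Put $\Delta=|V(F)|$. By enlarging $C_F$, we may assume that $\rho$ is small in terms of $F$. Let $j\ge\Delta$ be the largest integer with $25\cdot2^j\le\frac12\log(1/\rho)$. Then $|\mathcal P_j|\le\rho^{-1/2}$, and $d=2^{j-\Delta}$ is at least $c_F\log(1/\rho)$.

Let $Q$ be associated with $\mathcal I$, and let $P_j$ average over $\mathcal P_j$. Take $f\in\mathcal E_k$ with $k\le g$. The signal $P_jf$ is bounded by one and is constant on all but at most $|\mathcal P_j|$ intervals of $\mathcal I$. Since refinement does not increase the error in Lemma 3,

$$\|Qf\|_2\le\|f-P_jf\|_2+\|QP_jf\|_2\le2Kd^{-k/2}+\rho^{1/4}.$$

Lemma 4 now applies with $\epsilon=C_F(\log(1/\rho))^{-1/2}$. ∎

### D. Proof of Corollary 1

For the upper bound, take the common refinement of the vertex partitions in Lemma 3 for $k\le g$, with $\eta=1$ and $\Delta=|V(F)|$. It has at most $2^{C_Fd}$ parts. By Lemma 4 its error is at most $C_Fd^{-(g-2)/2}$, so it suffices to take $d$ of order $\epsilon^{-2/(g-2)}$.

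For the lower bound, let $N$ be the largest integer for which the bound in Theorem 1(a) is at least $2\epsilon$, and let $W$ be the corresponding graphon. Choose a simple graph $G$ with $\|W-W_G\|_\square<\epsilon/(2e_F)$. Replacing $W$ with $W_G$ changes the original density and every pooled density by less than $\epsilon/2$. Hence $N_F(\epsilon)>N$. ∎

### E. Proof of Proposition 1

(a) Since $B_kT\in\mathsf S_{2/k}$, we have $s_{d+1}(B_kT)=o(d^{-k/2})$. Fix $\eta\in(0,1/2)$ and take the common refinement of the partitions in Lemma 3 for $k\le g$. It has at most $(C_F/\eta)^{gd}$ cells. For large $d$ it satisfies the hypothesis of Lemma 4 with $\epsilon=C_F\eta^{1/g}d^{-1/2}$. Therefore

$$\limsup_{N\to\infty}\,(\log N)^{(g-2)/2}\,\mathsf E_N(F,W)\le C_F\bigl(\eta^{2/g}\log(1/\eta)\bigr)^{(g-2)/2}.$$

The right side tends to zero with $\eta$.

(b) For each oriented edge of the forest, define recursively

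$$f_{u\to v}=T\prod_{c\sim u,\ c\ne v}f_{c\to u}.$$

These $2e_F$ signals take values in $[0,1]$. Cut this range into $n=\lfloor N^{1/(2e_F)}\rfloor$ equal intervals and take the common refinement of the preimages. The resulting partition has at most $N$ cells and satisfies $\|Qf_{u\to v}\|_\infty\le1/n$.

Repeat the replacement argument of Lemma 4, using the entire component of $v$ as the tree. By induction from the leaves, every signal passed along an edge is uniformly within $C_F/n$ of the corresponding signal defined above. Each bound (8) is then at most $C_Fn^{-2}\le C_FN^{-1/e_F}$. ∎

## References

[1] A. Parada-Mayorga, Z. Wang, and A. Ribeiro, "Graphon pooling for reducing dimensionality of signals and convolutional operators on graphs," arXiv:2212.08171.

[2] A. Parada-Mayorga, L. Ruiz, and A. Ribeiro, "Graphon pooling in graph neural networks," arXiv:2003.01795.

[3] L. Lovász, *Large Networks and Graph Limits*, American Mathematical Society, 2012.

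[4] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[5] L. Lovász and B. Szegedy, "Limits of dense graph sequences," *J. Combin. Theory Ser. B*, vol. 96, 2006.

[6] D. Conlon and J. Fox, "Bounds for graph regularity and removal lemmas," *Geom. Funct. Anal.*, vol. 22, 2012; arXiv:1107.4829.

[7] L. Lovász and B. Szegedy, "Szemerédi's lemma for the analyst," *Geom. Funct. Anal.*, vol. 17, 2007.

[8] J. W. Cooper, T. Kaiser, D. Král', and J. A. Noel, "Weak regularity and finitely forcible graph limits," arXiv:1507.00067.

[9] D. Kunszenti-Kovács, L. Lovász, and B. Szegedy, "Subgraph densities in Markov spaces," arXiv:2206.04493.

[10] D. Král', T. Martins, P. P. Pach, and M. Wrochna, "The step Sidorenko property and non-norming edge-transitive graphs," arXiv:1802.05007.

[11] J. Fox and Y. Zhao, "Removal lemmas and approximate homomorphisms," arXiv:2104.11626.

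[12] L. Gishboliner, E. Hurley, and Y. Wigderson, "Asymmetric results about graph homomorphisms," arXiv:2502.20278.

[13] L. Lovász, "Subgraph densities in signed graphons and the local Simonovits–Sidorenko conjecture," *Electron. J. Combin.*, vol. 18, 2011.

[14] J. Fox and F. Wei, "On the local approach to Sidorenko's conjecture," *Electron. Notes Discrete Math.*, vol. 61, 2017.

[15] B. Szegedy, "Limits of kernel operators and the spectral regularity lemma," *European J. Combin.*, vol. 32, 2011.

[16] Z. Ying, J. You, C. Morris, X. Ren, W. Hamilton, and J. Leskovec, "Hierarchical graph representation learning with differentiable pooling," *NeurIPS*, 2018.

[17] C. A. McCarthy, "$c_p$," *Israel J. Math.*, vol. 5, 1967.

[18] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Relations among certain ranges of vector measures," *Pacific J. Math.*, vol. 1, 1951.

[19] J. D. Vaaler, "A geometric inequality with applications to linear forms," *Pacific J. Math.*, vol. 83, 1979.
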